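\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\df}{d_{\mathrm{form}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Res}{Res}

\title{Thermodynamic Betti Curves and Global Recovery of Swarm Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can motion reveal a density that no static Betti curve determines? For $n$
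independent points and radii of order $n^{-1/d}$, the limiting Betti
curves are unchanged by every volume-preserving rearrangement of the
density. We prove that interaction generically removes this ambiguity. Let the points
move on $\Sph$, $d\ge2$, under a positive definite polynomial kernel of
given degree; degree one is homogeneous complete consensus. For almost
every such kernel, including every kernel of degree one, and for a generic
initial density, the limiting zero-dimensional Betti curves on an
arbitrarily short time window determine the kernel and determine the
density up to an orthogonal transformation. Uniqueness holds among all
probability densities. A minimum-distance estimator converges almost
surely in $L^1$ and tolerates $o(n)$ outliers. The proof continues the
data to the remote past, where one trajectory yields a family of
observations in many independent variables. For consensus we also show
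that no finite set of observation times suffices. Symmetric obstructions
remain, and no convergence rate is claimed.
\end{abstract}

\section{Introduction}
A large swarm is usually modeled by its density and observed through a few
statistics of its positions. One widely used statistic is the CROCKER
plot, which records a Betti number as a function of time and proximity
radius \cite{topaz}. Numerical studies show that these plots and related
summaries separate collective behaviors and predict model parameters
\cite{bhaskar,xian,giusti}. They leave open what such a plot determines.

Bailey \cite{bailey} proved an inverse result for homogeneous complete
consensus on $\mathbb S^2$: two nearby $H_0$ persistence diagrams locally
determine a generic $n$-point formation. That argument uses the individual
death times, on a neighborhood where the minimum spanning tree is fixed.
Global reconstruction, unknown dynamics, and estimation from noisy data
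are left unresolved there. We address these three questions in the limit
of many agents. In this limit the individual death times are lost, and the
unknown is a function rather than a finite list of coordinates.

\subsection{The information deficit in a static Betti curve}
Let $\sigma$ be the uniform probability measure on $\Sph$, $d\ge2$. A
density always means a probability density with respect to $\sigma$. Draw
$n$ independent points from a bounded density $\rho$, and join two of them
when their distance is at most $2rn^{-1/d}$. The number of components,
divided by $n$, converges to
\begin{equation}\label{eq:static}
 \int\kappa(r^d\rho)\,\rho\,d\sigma,
\end{equation}
where $\kappa$ is a universal function \cite{penrose,goel}.

This limit depends only on the law of $\rho(x)$ for $x\sim\rho\sigma$. It
records how much of the swarm is at each level of crowding, but not where
the crowded regions are or what shape they have. Vishwanath, Fukumizu,
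Kuriki, and Sriperumbudur \cite{vishwanath} identified this invariance,
which is shared by all homological degrees, as a limit on topological
inference. Fleckenstein and Hellmer \cite{fleckenstein} showed that the
limiting Euler characteristic curve determines exactly this law. Thus the
static fibers contain entire orbits of the volume-preserving
transformations. We ask whether the swarm's own motion reduces them to
orbits of $O(d+1)$.

\subsection{A family of models and the main results}
The agents start independently with density $\rho$ and follow
\begin{equation}\label{eq:particles}
 \dot p_i=\frac1n\sum_{j=1}^n k'(p_i\cdot p_j)\,(I-p_ip_i^{\mathsf T})p_j .
\end{equation}
Up to an irrelevant constant, the integral operator with kernel
$k(x\cdot y)$ is $K=\sum_{l\ge1}a_l\Pi_l$, where $\Pi_l$ projects onto the
space $\cH_l$ of spherical harmonics of degree $l$. Let $\cK_\infty$ be
the set of smooth kernels with all $a_l\ge0$, in the $C^\infty$ topology.
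These are the smooth positive definite kernels \cite{schoenberg}. Let
$\cK_L\cong(0,\infty)^L$ consist of those with $a_1,\dots,a_L>0$ and
$a_l=0$ for $l>L$. It contains every polynomial $k$ of degree $L$ with
positive coefficients. The class $\cK_1$ is the model of \cite{bailey}
with an arbitrary positive gain and time rescaled by $n$.

The observation is the normalized CROCKER plot
\[
 b_n(t,r)=\frac1n\,\beta_0\bigl(\mathrm{Rips}(p(t),rn^{-1/d})\bigr).
\]
It converges to the function $b[K,\rho](t,r)$ obtained by evaluating
\eqref{eq:static} on the solution of
$\partial_t\rho_t+\operatorname{div}(\rho_t\nabla K\rho_t)=0$ with
$\rho_0=\rho$. The results have three parts.

\begin{enumerate}
\item \textbf{Global identifiability of the density and the kernel.}
Fix $d\ge2$ and $L\ge1$. For almost every $K\in\cK_L$, and every $K$ when
$L=1$, a dense $G_\delta$ set of positive $C^j$ densities $\rho$ has the
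following property. If $\tilde K\in\cK_L$, if $\tilde\rho$ is any density,
and if $b[\tilde K,\tilde\rho]=b[K,\rho]$ on some time interval, then
\[
 \tilde K=K\quad\text{and}\quad
 \tilde\rho=\rho\circ R\ \text{ for some }R\in O(d+1).
\]
Theorem~\ref{thm:main} proves this under three stated regularity
conditions, and Theorem~\ref{thm:generic} proves that they are generic.

\item \textbf{Stability and consistent reconstruction.}
The inverse is continuous in $L^1$ at every regular density, with no
smoothness or size restriction on the competing densities
(Theorem~\ref{thm:stable}). Hence $K$ and $\rho$ can be estimated
consistently from the component counts of one swarm, even with $o(n)$
missing or spurious agents. For a known kernel, generic uniqueness extends
from polynomials to $\cK_\infty$.

\item \textbf{Failure of finite sampling.}
Any infinite bounded set of times is enough for uniqueness. For consensus,
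Theorem~\ref{thm:finite} shows that no finite set is enough, even among
regular densities. The two-snapshot recovery of finite formations
therefore does not pass to the limiting Betti curves.
\end{enumerate}

The mechanism is as follows. Entropy monotonicity forces every bounded
solution to emerge from an equilibrium at $t=-\infty$, with finitely many
growth rates $\lambda_i$. The data are analytic in time. When the rates
are rationally independent, the exponentials $e^{\lambda_it}$ act as
independent variables, so one trajectory reveals the observations on a
whole unstable manifold. The relations among their Taylor coefficients
recover the coordinate ring of the sphere. Any remaining ambiguity
produces a Euclidean Killing field vanishing to second order, which must
be zero.

\subsection{Relation to prior work}
The closest results are the local finite-particle theorem of \cite{bailey}
and the static characterizations in \cite{vishwanath,fleckenstein}.
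Fibers of static point-cloud persistence are studied in \cite{beers}.
Pineda Montoya et al.\ \cite{pineda} determine when persistence over time
recovers a signal diffusing linearly on a known finite complex. There, as
in the general sampling theorems of Takens and Sontag
\cite{takens,sontag}, the unknown is finite-dimensional. Mean-field kernel
learning, as in \cite{langlu}, takes the evolving density as its data.
Here the density is unknown and the data carry no spatial coordinates.

Several ingredients are classical. For $L=1$ the flow acts by M\"obius
transformations \cite{lipton}, and its past limit is the normalization by
the conformal barycenter \cite{douady}. The uniqueness proof does not use
this group structure. It uses Poincar\'e linearization \cite{iy,cfl} and
the vanishing of the first prolongation of the orthogonal Lie algebra
\cite{kobayashi}. The finite-sampling construction relies on sets with
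equal projections, familiar from tomography \cite{gutmann}. We build them
on the sphere by the Baire category argument used in \cite{dls}.

\subsection{Scope and organization}
The dynamics are deterministic, and the dimension, the degree $L$, and the
observation times are known. Section~\ref{sec:setting} sets up the limit
and defines regularity. Sections~\ref{sec:structural}--\ref{sec:stable}
prove uniqueness, genericity, and stability.
Section~\ref{sec:finite} treats finite sampling, and
Section~\ref{sec:scope} discusses obstructions. The appendices prove two
auxiliary lemmas.

\section{Density geometry and persistence}\label{sec:setting}
Write $\cP_N=\cH_0\oplus\dots\oplus\cH_N$ for the polynomials of degree at
most $N$ on $\Sph$, and $\cP=\bigcup_N\cP_N$. On $\cH_l$ we have
$-\Delta=\omega_l:=l(l+d-1)$. Brackets denote the inner product of
$L^2(\sigma)$.

\subsection{The flow and marked measures}
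For $K\in\cK_\infty$ and a probability measure $\nu$ on $\Sph$, consider
\begin{equation}\label{eq:lagrange}
 \dot X_t=\nabla u_t\circ X_t,\qquad \dot H_t=-\Delta u_t\circ X_t,
 \qquad u_t=K\nu_t,\quad \nu_t=(X_t)_\#\nu .
\end{equation}
There is a unique solution $(\varphi_t,h_t)$, $t\in\R$, starting at
$(\id,0)$ \cite{dobrushin}. Each $\varphi_t$ is a smooth diffeomorphism
with Jacobian $e^{-h_t}$. All spatial derivatives of $u_t$ are bounded in
terms of $K$. By Arzel\`a--Ascoli and uniqueness, the solution depends
continuously on $K$ and weakly continuously on $\nu$, in every $C^j$ norm
and locally uniformly in $t$. If $K\in\cK_L$, extending harmonics as
polynomials makes \eqref{eq:lagrange} a polynomial differential equation
in each Banach space $C^j(\Sph,\R^{d+2})$. Its solutions are then real
analytic in $t$.

A \emph{marked measure} is a probability measure $\mu$ on the compact
space $\Sph\times[0,\infty]$. We call the second coordinate $y$ the mark.
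Using the flow of the first marginal $\nu$, let $\mu_t$ be the image of
$\mu$ under
\[
 (x,y)\longmapsto(\varphi_t(x),\,ye^{h_t(x)}).
\]
A density $\rho$ gives the marked measure $\mu_\rho$, the law of
$(x,\rho(x))$ for $x\sim\rho\sigma$, and $(\mu_\rho)_t=\mu_{\rho_t}$.
We call $\mu$ \emph{bounded} if, for some finite $M$, its marks lie in
$(0,M]$ and $\nu\le M\sigma$.

\begin{lemma}\label{lem:strong}
For densities, $\rho^{j}\to\rho$ in $L^1$ if and only if
$\mu_{\rho^{j}}\to\mu_\rho$ weakly.
\end{lemma}
\begin{proof}
The forward implication follows by passing to almost everywhere convergent
subsequences. Conversely, for continuous $g>0$,
\[
 \|\rho^{j}-g\|_1=1+\int g\,d\sigma-2\int\min\{1,g(x)/y\}\,d\mu_{\rho^{j}}
 \longrightarrow\|\rho-g\|_1 .
\]
Now choose $g$ arbitrarily close to $\rho$ in $L^1$.
\end{proof}

\subsection{The large-swarm limit and the information in one curve}
Add the origin to a Poisson process on $\R^d$ of intensity
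$y/\operatorname{vol}(\Sph)$, and join points at distance at most $2$.
Let $\kappa(y)$ be the expected reciprocal of the size of the origin's
component. This reciprocal is within $1/N$ of a function of the points in
a ball of radius $2N$, so $\kappa$ is continuous. Counting only the
neighbors of the origin gives $0<\kappa(y)\le\min\{1,C/y\}$. Put
$\kappa(\infty)=0$ and define
\[
 b[K,\mu](t,r)=\int\kappa(r^dy)\,d\mu_t\quad(r>0),
 \qquad b[K,\rho]=b[K,\mu_\rho].
\]
This is jointly continuous in $(K,\mu,t,r)$.

\begin{proposition}[Large-swarm limit]\label{prop:lln}
Let $K\in\cK_\infty$, let $\rho$ be bounded, and let $t_n\to t$ and $r>0$.
Then $b_n(t_n,r)\to b[K,\rho](t,r)$ almost surely. The limit is unchanged
if $o(n)$ observed points are inserted or deleted and the others are
displaced by $o(n^{-1/d})$.
\end{proposition}
\begin{proof}
The points $\varphi_t(p_i(0))$ are independent with bounded density
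$\rho_t$. For such points, the normalized component count at any radii
$r_n$ with $n^{1/d}r_n\to r$ converges almost surely to \eqref{eq:static};
see \cite[Theorem~1.1]{goel} and \cite[Theorem~13.25]{penrose}. The true
positions are $\varphi^n_{t_n}(p_i(0))$, where $\varphi^n$ is the flow of
the initial empirical measure. Almost surely
$\varphi^n_{t_n}\circ\varphi_t^{-1}\to\id$ in $C^1$, so this map changes
all distances by a factor $1+o(1)$. The component count is monotone in the
radius. This proves the first claim and also absorbs the displacements.
Inserting or deleting one point changes the count by at most a constant
depending on $d$, by a packing argument.
\end{proof}

The next lemma is the $\beta_0$ counterpart of the main theorem of
\cite{fleckenstein}.

\begin{lemma}[One curve]\label{lem:column}
If $\rho$ is a density, $\mu$ is a marked measure, and
$\int\kappa(vy)\,d\mu=\int\kappa(vy)\,d\mu_\rho$ for all $v>0$, then the
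marks of $\mu$ and $\mu_\rho$ have the same law.
\end{lemma}
\begin{proof}
Letting $v\to0$ and $v\to\infty$ excludes the marks $\infty$ and $0$. For
$0<s<1$,
\[
 \int_0^\infty v^{s-1}\!\int\kappa(vy)\,d\mu\,dv
 =\Bigl(\int_0^\infty v^{s-1}\kappa(v)\,dv\Bigr)\int y^{-s}d\mu ,
\]
and the first factor is finite and positive. Hence
$\int y^{-s}d\mu=\int\rho^{1-s}d\sigma\le1$. A two-sided Laplace transform
that is finite on an interval determines the law of $\log y$.
\end{proof}

\subsection{The remote past and regular densities}
Fix $K\in\cK_L$, and put $V=\cH_1\oplus\dots\oplus\cH_L$ and $m=\dim V$.
A measure $\nu$ is \emph{balanced} if $K\nu=0$. Define a symmetric operator
$B_\nu$ on $V$ by
$\langle B_\nu\psi,\psi'\rangle=\int\nabla\psi\cdot\nabla\psi'\,d\nu$, and
write $B_f=B_{f\sigma}$. Since
$\int\psi\,d\nu_t=\langle K^{-1}u_t,\psi\rangle$ for $\psi\in V$,
equation \eqref{eq:lagrange} gives
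\begin{equation}\label{eq:entropy}
 \dot u_t=KB_{\nu_t}u_t,\qquad
 \frac{d}{dt}\int H_t\,d\nu=Q(u_t),\qquad
 Q(u):=\langle-\Delta K^{-1}u,u\rangle .
\end{equation}
The form $Q$ is positive definite on $V$.

\begin{lemma}[Past limit]\label{lem:past}
If $\nu\le M\sigma$, then $\|u_t\|\le Ce^{\delta t}$ for $t\le0$, where
$C,\delta>0$ depend only on $K$ and $M$.
\end{lemma}
\begin{proof}
Write $\nu_t=f_t\sigma$. Then
$\int f_t\log f_t\,d\sigma=\int f_0\log f_0\,d\sigma+\int h_t\,d\nu$,
which is at most $\log M$ for $t\le0$ by \eqref{eq:entropy}. The
probability measures with this entropy bound form a weakly compact set of
absolutely continuous measures. On that set $B_\nu$ is continuous, and it
is positive definite because a nonzero $\psi\in V$ has $\nabla\psi\ne0$
almost everywhere. Therefore
\[
 \frac d{dt}\langle K^{-1}u_t,u_t\rangle=2\langle B_{\nu_t}u_t,u_t\rangle
 \ge2\delta\langle K^{-1}u_t,u_t\rangle\qquad(t\le0).\qedhere
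\]
\end{proof}

For bounded $\mu$, it follows that $(\varphi_t,h_t)$ converges
exponentially in every $C^j$ as $t\to-\infty$, and that $\varphi_{-\infty}$
is a diffeomorphism. Thus $\mu_t$ has a bounded \emph{past limit} $\mu_*$
with balanced marginal $\nu_*$. For a bounded density the past limit is a
density $\rho_*$. From now on put
\[
 X_t=\varphi_t\circ\varphi_{-\infty}^{-1},\qquad
 H_t=(h_t-h_{-\infty})\circ\varphi_{-\infty}^{-1}.
\]
This pair solves \eqref{eq:lagrange} with $\nu=\nu_*$ and tends
exponentially to the equilibrium $(\id,0)$. The measure $\mu_t$ is the
image of $\mu_*$ under $(x,y)\mapsto(X_t(x),ye^{H_t(x)})$.

The linearization at this equilibrium is $\iota\circ\ell$, where $\ell$ is
the derivative of $X\mapsto u\in V$ and
$\iota\psi=(\nabla\psi,-\Delta\psi)$. The operator
$\ell\circ\iota=KB_{\nu_*}$ is diagonalizable with positive eigenvalues
$\lambda_1,\dots,\lambda_m$, which we call the \emph{rates}. Hence the
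linearization has these eigenvalues on $\iota V$ and vanishes on the
complement $\ker\ell$. We use the strong unstable manifold theorem in
Banach spaces \cite{irwin,cfl} and the theorems of Poincar\'e and
Poincar\'e--Dulac \cite[\S5]{iy} in the following form.

\begin{enumerate}[label=(U\arabic*)]
\item Near the equilibrium, the solutions that converge to it
exponentially as $t\to-\infty$ form an analytic $m$-manifold tangent to
$\iota V$. It varies continuously with $\nu_*$. Along any such solution,
every analytic function has an asymptotic expansion
$\sum_\alpha q_\alpha(t)e^{\alpha t}$, where the $q_\alpha$ are
polynomials and the $\alpha$ are nonnegative integer combinations of the
rates.
\item Suppose the rates are distinct and
$\lambda_i\ne\gamma\cdot\lambda$ for all $i$ and all $\gamma\in\mathbb N^m$
with $|\gamma|\ge2$. This is an open condition. Then the manifold has an
analytic parametrization $c\mapsto(X(c),H(c))$ in which the flow is
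$\dot c_i=\lambda_ic_i$. It is unique up to scaling and ordering of the
$c_i$, and can locally be chosen analytic in $\nu_*$.
\end{enumerate}
Dependence on $\nu_*$ refers to the total variation norm, in which the
vector field is a bounded linear function of the measure.

\begin{definition}
For $K\in\cK_L$ and a bounded density $\rho$, the pair $(K,\rho)$ is
\emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item the rates are linearly independent over $\mathbb Q$;
\item the solution $(X_t,H_t)$ lies in none of the hypersurfaces $c_i=0$;
\item whenever $g_0,\dots,g_J\in\cP$ satisfy
$\sum_i s^i\int\rho_*^{1+s}g_i\,d\sigma=0$ for all $s>0$, every $g_i$ is
zero.
\end{enumerate}
\end{definition}

\section{The structural theorem for polynomial kernels}\label{sec:structural}
\begin{theorem}[Global identifiability]\label{thm:main}
Let $K,\tilde K\in\cK_L$, let $(K,\rho)$ be regular, and let $\tilde\mu$
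be a bounded marked measure or the marked measure of an arbitrary density.
Suppose that
\[
 b[\tilde K,\tilde\mu](t,\cdot)=b[K,\rho](t,\cdot)
\]
for all $t$ in an infinite bounded set. Then $\tilde K=K$ and
$\tilde\mu=\mu_{\rho\circ R}$ for some $R\in O(d+1)$.
\end{theorem}

\begin{proof}
Put $\mu=\mu_\rho$. Tildes denote objects attached to
$(\tilde K,\tilde\mu)$.

\emph{Step 1: continuation to the past.}
By Lemma~\ref{lem:column}, the marks of $\mu_t$ and $\tilde\mu_t$ have the
same law at the observation times. In particular $\tilde\mu$ is bounded in
both cases. For $s>0$ define
\[
 M_s(g)=\int y^sg(x)\,d\mu_*,\qquad
 Z(s,t)=\int y^s\,d\mu_t=M_s(e^{sH_t}).
\]
Both $Z$ and $\tilde Z$ are analytic in $t$, so $Z=\tilde Z$ for all real
$t$. Dominated convergence gives
$\int H_t\,d\nu_*=\lim_{s\downarrow0}(Z(s,t)-Z(s,-\infty))/s$.
Hence, by \eqref{eq:entropy},
\begin{equation}\label{eq:sameQ}
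 Q(u_t)=\tilde Q(\tilde u_t)\qquad(t\in\R).
\end{equation}

\emph{Step 2: the rates agree.}
By (R1) and (R2), we may scale the coordinates in (U2) so that
$c_i(t)=e^{\lambda_it}$ for very negative $t$. Then
\[
 u(c)=\sum_ic_i\psi_i+O(|c|^2),\qquad
 H(c)=c\cdot\phi+O(|c|^2),\qquad \phi_i=-\Delta\psi_i/\lambda_i ,
\]
where $(\psi_i)$ is an eigenbasis of $KB_{\nu_*}$. Thus $(\phi_i)$ is also
a basis of $V$. Distinct monomials in $c$ give distinct exponentials in
$t$. The coefficient of $e^{\lambda_it}$ in $Z(s,t)$ is therefore
$sM_s(\phi_i)$, which is nonzero for some $s$ by (R3).

Comparing with the expansion (U1) of $\tilde Z$ gives
$\lambda=A\tilde\lambda$ for a matrix $A$ of nonnegative integers with
nonzero rows. So the $m$ rates $\tilde\lambda_j$ are also independent over
$\mathbb Q$, and (U2) applies to them. No coordinate $\tilde c_j$ vanishes
on the second solution, since otherwise the exponents of $\tilde Z$ would
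span at most $m-1$ dimensions over $\mathbb Q$. Scale so that
$\tilde c_j(t)=e^{\tilde\lambda_jt}$. Then \eqref{eq:sameQ} becomes the
power series identity
\[
 \tilde Q(\tilde u(c))=Q(u(c^A)),\qquad (c^A)_i=\prod_jc_j^{A_{ij}} .
\]
The left side contains each monomial $c_j^2$, because $\tilde Q$ is
positive definite. Every monomial on the right is a product of at least
two of the $(c^A)_i$. Hence each $c_j$ equals some $(c^A)_i$, and $A$ is a
permutation matrix. After reordering, $\tilde\lambda=\lambda$ and
\begin{equation}\label{eq:multi}
 \tilde M_s\bigl(e^{s\tilde H(c)}\bigr)=M_s\bigl(e^{sH(c)}\bigr)
 \qquad(s>0)
\end{equation}
as power series in the $m$ variables $c_i$.

\emph{Step 3: recovery of the sphere.}
With $\Lambda=\sum_i\lambda_ic_i\partial_{c_i}$, both systems satisfy
\begin{equation}\label{eq:invariance}
 \Lambda X=\nabla u\circ X,\qquad \Lambda H=-\Delta u\circ X,\qquad
 (X,H,u)|_{c=0}=(\id,0,0).
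\end{equation}
These equations determine $X$ and $H$ through order $N$ in $c$ from $u$
through order $N$. They involve neither the kernel nor the measure. For
$\psi\in V$, the polynomials $\nabla\psi$ and $\Delta\psi$ have degrees at
most $L+1$ and $L$. By induction, the coefficients of $c^\gamma$ in $X$
and $H$ are polynomials in $x$ of degrees at most $1+L|\gamma|$ and
$L|\gamma|$. Introduce a variable $\eps$ and write
\[
 E=\exp\bigl(H(\eps c)/\eps\bigr)=\sum_\gamma E_\gamma\frac{c^\gamma}{\gamma!}.
\]
Then $E_\gamma\in\cP_{L|\gamma|}[\eps]$ and
$E_\gamma|_{\eps=0}=\phi^\gamma$, and likewise for $\tilde E$. Equation
\eqref{eq:multi} says that
\begin{equation}\label{eq:coeff}
 \tilde M_s(\tilde E_\gamma)=M_s(E_\gamma)\qquad\text{at }\eps=1/s .
\end{equation}

Let $\cO$ be the ring of rational functions of $\eps$ without a pole at
$0$. The products $\tilde\phi^\gamma$ with $|\gamma|\le N$ span
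$\cP_{LN}$. Choose a basis among them. The corresponding
$\tilde E_\gamma$ have a determinant that is nonzero at $\eps=0$, so they
form an $\cO$-basis of $\cO\otimes\cP_{LN}$. Hence the $\tilde E_\gamma$
generate $\cO\otimes\cP$.

Suppose a finite sum $\sum r_\gamma\tilde E_\gamma$ with $r_\gamma\in\cO$
vanishes. Clear denominators and apply \eqref{eq:coeff} and (R3). This
gives $\sum r_\gamma E_\gamma=0$. There is therefore an $\cO$-linear map
\[
 \Theta:\cO\otimes\cP\to\cO\otimes\cP,\qquad \Theta\tilde E_\gamma=E_\gamma .
\]
Its reduction $\Theta_0$ at $\eps=0$ sends $\tilde\phi^\gamma$ to
$\phi^\gamma$, so it is a unital algebra endomorphism of $\cP$. Thus
$\Theta_0g=g\circ F$ for the polynomial map $F:\Sph\to\Sph$ with
components $F_j=\Theta_0x_j$.

Since $\Theta_0\cP_L=\cP_L$, we have $F_j^L\in\cP_L$. Degrees add under
multiplication in $\cP$, because $|x|^2$ is irreducible. Hence
$F(x)=F_0x+v$ is affine. The identity $|F|=1$ on $\Sph$ gives
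$F_0^{\mathsf T}v=0$ and $F_0^{\mathsf T}F_0=(1-|v|^2)I$. As
$\tilde\phi\circ F=\phi$, the map $F$ is nonconstant, so $v=0$ and
$F\in O(d+1)$. Replace $\tilde\mu$ by its image under $F^{-1}$, which has
the same data, and redefine $\Theta$ accordingly. Now $\tilde\phi=\phi$,
so $u$ and $\tilde u$ agree to first order.

\emph{Step 4: rigidity at higher orders.}
Suppose that $u$ and $\tilde u$ first differ at order $N\ge2$. By
\eqref{eq:invariance}, $H$ and $\tilde H$ agree below order $N$, and
$\Lambda(\tilde H-H)=-\Delta(\tilde u-u)$ at order $N$. Hence
\[
 \tilde H-H=\xi(c)\cdot\phi+O(|c|^{N+1})
\]
for a nonzero homogeneous polynomial map $\xi:\R^m\to\R^m$ of degree $N$.
Coefficientwise in $c$,
\[
 (I-\Theta)\tilde E=\tilde E-E
 =\eps^{N-1}(\xi(c)\cdot\phi)\,e^{c\cdot\phi}+O(\eps^N).
\]
The $\tilde E_\gamma$ are generators, so $\eps^{1-N}(I-\Theta)$ maps
$\cO\otimes\cP$ to itself. Its reduction at $\eps=0$ is a linear map
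$\vartheta:\cP\to\cP$ satisfying
\begin{equation}\label{eq:theta}
 \vartheta(e^{c\cdot\phi})=(\xi(c)\cdot\phi)\,e^{c\cdot\phi}.
\end{equation}

The set $\Sigma=\phi(\Sph)$ is compact and spans $\R^m$. It is also
algebraic: since $\cH_1\subset V$, it is the graph of a polynomial map over
$\Sph$ in suitable linear coordinates. Let $P$ be any polynomial vanishing
on $\Sigma$. Then $P(\partial_c)e^{c\cdot\phi}=0$. Applying
$P(\partial_c)$ to \eqref{eq:theta} gives
\[
 P(z+\partial_c)\bigl(\xi(c)\cdot z\bigr)=0\qquad(z\in\Sigma).
\]
The part of degree $N-1$ in $c$ is
\[
 \sum_{i,j}\partial_iP(z)\,\partial_i\xi_j(c)\,z_j=0\qquad(z\in\Sigma).
\]
Put $W(c)=(\partial_i\xi_j(c))_{i,j}$. For each $c$, differentiation along
the linear field $z\mapsto W(c)z$ thus preserves the ideal of $\Sigma$.
For $z\in\Sigma$, every $\tau$-derivative of $P(e^{\tau W(c)}z)$ vanishes
at $\tau=0$. Hence $e^{\tau W(c)}\Sigma=\Sigma$ for all $\tau$.

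The linear symmetries of a compact spanning set form a compact group, so
they preserve an inner product. After a linear change of $z$ and the dual
change of $c$, every $W(c)$ is skew-symmetric. Then
$\partial_h\partial_i\xi_j$ is symmetric in $(h,i)$ and skew in $(i,j)$,
and therefore zero. Since $\xi$ is homogeneous of degree $N\ge2$, we get
$\xi=0$, a contradiction.

\emph{Step 5: conclusion.}
We have shown that $\tilde u=u$. Hence $\tilde X=X$, $\tilde H=H$, and
$\tilde E=E$. Since the $E_\gamma$ generate $\cO\otimes\cP$,
equation \eqref{eq:coeff} gives $\tilde M_s(g)=M_s(g)$ for each $g\in\cP$
and all but finitely many $s>0$. By continuity it holds for all $s\ge0$.
The compactly supported measures $\tilde\mu_*$ and $\mu_*$ have the same
moments, so they are equal. Thus $\tilde\mu_t=\mu_t$ for very negative
$t$. Projecting their common marginal onto $V$ gives
$\tilde K^{-1}u_t=K^{-1}u_t$. The coefficient of $e^{\lambda_it}$ gives
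$\tilde K^{-1}\psi_i=K^{-1}\psi_i$ for each $i$, so $\tilde K=K$.
Uniqueness of the flow now gives $\tilde\mu=\mu$.
\end{proof}

\section{Generic regularity}\label{sec:generic}
We need witnesses for (R1) and (R3). For a square matrix $A$ with
eigenvalues $\lambda_i(A)$ and an integer vector $w$ of the same size, put
\[
 \Res_w(A)=\prod_{\pi}\ \sum_iw_i\lambda_{\pi(i)}(A),
\]
where $\pi$ runs over all permutations. This is a homogeneous polynomial
in the entries of $A$. The following lemma is proved in
Appendix~\ref{app:rates}.

\begin{lemma}[Independent rates]\label{lem:rates}
For every nonzero $w\in\mathbb Z^m$, the polynomial $\Res_w(KB_{1+\eta})$
in $(a_1,\dots,a_L)$ and $\eta\in\cH_{L+1}\oplus\dots\oplus\cH_{2L}$ is
not identically zero.
\end{lemma}

Let $\mathcal N_L$ be the set of $K\in\cK_L$ for which one of these
polynomials vanishes for all $\eta$. It is a countable union of proper
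algebraic subsets, so it has measure zero. By homogeneity,
$\mathcal N_1$ is empty.

Call a family of sets $U_i\subset\Sph$ \emph{determining} if zero is the
only element of $\cP$ whose integral over every $U_i$ vanishes.

\begin{lemma}[Plateaus]\label{lem:plateau}
Let $f$ be a density bounded above and below by positive constants. If
some family of level sets $U_i=\{f=\beta_i\}$ is determining, then
\textup{(R3)} holds with $\rho_*=f$.
\end{lemma}
\begin{proof}
A relation as in (R3) extends to complex $s$. Divide it by $s^J$ and let
$s\to\infty$ along the imaginary axis. This shows that the image of
$fg_J\sigma$ under $\log f$ has a Fourier transform tending to zero. By
Wiener's theorem it has no atoms. Its mass at $\log\beta_i$ is
$\beta_i\int_{U_i}g_J\,d\sigma$, so $g_J=0$. Now induct on $J$.
\end{proof}

Every cap contains a determining sequence of disjoint caps. To see this,
choose for each $N$ finitely many points at which evaluation is injective
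on $\cP_N$, and take small caps around them, using separate regions for
different $N$. Given a positive continuous density $f$, place such a
sequence in a very small cap. Redefine $f$ on its members to take distinct
constant values in $(\max f+2,\max f+3)$. A uniformly small correction on
a fixed disjoint cap then restores all moments of degree at most $2L$. We
call the result a \emph{plateau modification} of $f$. It satisfies (R3)
and has the same $Kf$ and $B_f$.

For an integer $j\ge0$, let $\mathcal D^j$ be the space of positive $C^j$
densities.

\begin{theorem}[Generic regularity]\label{thm:generic}
For every $K\in\cK_L\setminus\mathcal N_L$ and every $j\ge0$, the
densities $\rho$ for which $(K,\rho)$ is regular form a dense $G_\delta$
subset of $\mathcal D^j$.
\end{theorem}
\begin{proof}
The balanced densities in $\mathcal D^j$ form a convex open subset
$\mathcal B^j$ of a closed affine space. For $f\in\mathcal B^j$, condition
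(R1) is the nonvanishing of the countably many polynomials
$\Res_w(KB_f)$. None is identically zero, since $K\notin\mathcal N_L$.

Let $\Gamma_N(f)$ be the Gram determinant in $L^2([0,1],ds)$ of the
functions $s^i\int f^{1+s}g\,d\sigma$, where $0\le i\le N$ and $g$ runs
over a basis of $\cP_N$. Condition (R3) is the nonvanishing of all
$\Gamma_N$, and each $\Gamma_N$ is analytic on $\mathcal B^j$. It is
nonzero at a plateau modification of the uniform density. It remains
nonzero after smoothing by the heat semigroup for a short time, which
preserves balance and pointwise bounds. So $\Gamma_N\not\equiv0$ on
$\mathcal B^j$. By Baire's theorem, (R1) and (R3) hold on a dense
$G_\delta$ subset of $\mathcal B^j$.

The constants in Lemma~\ref{lem:past} are locally uniform. Hence $\rho_*$
and $(X_t,H_t)$ depend continuously on $\rho\in\mathcal D^j$. Conditions
(R1) and (R3) therefore define a $G_\delta$ subset of $\mathcal D^j$, in
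which (R2) is relatively open by (U2).

It remains to prove density. Given $\rho$, choose $t<0$ such that
$(X_t,H_t)$ lies on the local unstable manifold of $\rho_*$ in $C^{j+1}$.
Choose $f\in\mathcal B^j$ close to $\rho_*$ and satisfying (R1) and (R3).
By (U1), its unstable manifold has a point $(X,H)$ close to $(X_t,H_t)$,
and we may take all its coordinates $c_i$ nonzero. The map $X$ is a
diffeomorphism of $\Sph$, being the flow from $-\infty$ of an
exponentially decaying tangent field. The density $X_\#f$ has past limit
$f$, is regular, and is close to $\rho_t$ in $C^j$. Evolving it for time
$-t$ gives a regular density close to $\rho$.
\end{proof}

\section{Stability and consistent reconstruction}\label{sec:stable}
Fix $T>0$. We compare densities and plots by
\[
 \df(\rho,\rho')=\min_{R\in O(d+1)}\|\rho\circ R-\rho'\|_1,\qquad
 \|b\|_T=\int_0^T\!\!\int_0^\infty|b(t,r)|\,e^{-r}\,dr\,dt .
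\]

\begin{theorem}[Continuity of the inverse]\label{thm:stable}
Let $K\in\cK_L$ and let $(K,\rho)$ be regular. Suppose that
$K^j\in\cK_\infty$ converge to some $\tilde K\in\cK_L$, and that
$\rho^j$ are arbitrary densities with
$\|b[K^j,\rho^j]-b[K,\rho]\|_T\to0$. Then $\tilde K=K$ and
$\df(\rho^j,\rho)\to0$.
\end{theorem}
\begin{proof}
Every subsequence has a further subsequence along which $\mu_{\rho^j}$
converges weakly to a marked measure $\tilde\mu$. By continuity,
$b[\tilde K,\tilde\mu]=b[K,\rho]$ for $0\le t\le T$. By
Lemma~\ref{lem:column}, the marks of $\tilde\mu$ lie in $(0,M]$, where
$M=\|\rho\|_\infty$. For continuous $g\ge0$,
\[
 \int g(x)\min\{1,M/y\}\,d\mu_{\rho^j}
 =\int g\min\{\rho^j,M\}\,d\sigma\le M\int g\,d\sigma .
\]
In the limit this gives $\tilde\nu\le M\sigma$, so $\tilde\mu$ is bounded.
Theorem~\ref{thm:main} gives $\tilde K=K$ and
$\tilde\mu=\mu_{\rho\circ R}$. By Lemma~\ref{lem:strong}, the subsequence
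converges to $\rho\circ R$ in $L^1$.
\end{proof}

Fix a compact set $\mathcal C\subset\cK_L$, and a dense sequence in the
product of $\mathcal C$ with the $L^1$ space of densities. Let
$(\hat K_n,\hat\rho_n)$ be the first term whose limiting plot minimizes
the $\|\cdot\|_T$-distance to $b_n$ to within $1/n$.

\begin{corollary}[Consistent reconstruction]\label{cor:estimator}
If $K\in\mathcal C$ and $(K,\rho)$ is regular, then almost surely
\[
 \hat K_n\to K,\qquad \df(\hat\rho_n,\rho)\to0 .
\]
This remains true under the observation errors of
Proposition~\ref{prop:lln}, and when $b_n$ is interpolated from a
deterministic time grid whose mesh tends to zero.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:lln}, Fubini's theorem, and bounded convergence give
$\|b_n-b[K,\rho]\|_T\to0$ almost surely. The forward map is continuous by
Lemma~\ref{lem:strong}, so the infimum over the dense sequence is at most
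this distance. Hence
$\|b[\hat K_n,\hat\rho_n]-b[K,\rho]\|_T\to0$. Apply
Theorem~\ref{thm:stable} to the subsequences along which $\hat K_n$
converges.
\end{proof}

\begin{corollary}[Smooth kernels]\label{cor:smooth}
For a residual set of pairs $(K,\rho)\in\cK_\infty\times\mathcal D^j$,
every density $\tilde\rho$ with $b[K,\tilde\rho]=b[K,\rho]$ on some
interval $[0,T]$ satisfies $\df(\tilde\rho,\rho)=0$.
\end{corollary}
\begin{proof}
For $q\ge1$, let $\mathcal W_q$ be the set of pairs for which equality on
$[0,1/q]$ implies $\df(\tilde\rho,\rho)<1/q$. Every regular pair is
interior to $\mathcal W_q$. Otherwise there would be pairs converging to
it whose competitors contradict Theorem~\ref{thm:stable}. The union of the
sets $\cK_L\setminus\mathcal N_L$ is dense in $\cK_\infty$, so regular
pairs are dense by Theorem~\ref{thm:generic}. Hence
$\bigcap_q\mathcal W_q$ is residual.
\end{proof}

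\section{Finite sampling under consensus}\label{sec:finite}
The construction uses the following lemma, proved in
Appendix~\ref{app:ghost}.

\begin{lemma}[Equal projections]\label{lem:ghost}
Let $A_1,\dots,A_q\in\cP_1$ and let $U\subset\Sph$ be open and nonempty.
There is a measurable $\chi:\Sph\to\{0,1,-1\}$, supported in $U$ and not
almost everywhere zero, such that $\int\chi\,F(A_j)\,d\sigma=0$ for every
$j$ and every continuous $F$.
\end{lemma}

\begin{theorem}[Finitely many curves do not suffice]\label{thm:finite}
Let $K\in\cK_1$ and $t_1,\dots,t_q\in\R$. There are regular densities
$\rho^+,\rho^-$, bounded above and below by positive constants, such that
$\df(\rho^+,\rho^-)>0$ and
\[
 b[K,\rho^+](t_j,\cdot)=b[K,\rho^-](t_j,\cdot)\qquad(1\le j\le q).
\]
\end{theorem}
\begin{proof}
Here $u_t(x)=J_t\cdot x$. By \eqref{eq:lagrange}, the vector
$(z_0,z)=e^{H_t/d}(1,X_t)$ solves the linear system $\dot z_0=J_t\cdot z$,
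$\dot z=z_0J_t$, with value $(1,x)$ at $t=-\infty$. Hence $e^{H_t/d}$ is
an affine function of $x$.

Take a positive continuous balanced density satisfying (R1). Let $f_0$ be
a plateau modification of it which is also made constant on one more
small cap $O$, again preserving the moments of degree at most two. Let
$\mathcal E$ be the space of bounded functions supported in $O$ and
orthogonal to $\cP_2$. Let $\mathcal F$ be a small $L^\infty$ ball about
$f_0$ in $f_0+\mathcal E$. All $f\in\mathcal F$ are balanced and have the
same rates and the same determining level sets.

By (U2), there are parametrizations $(X^f(c),H^f(c))$ on a common ball,
analytic in $f$ for the $L^1$ norm. Fix a solution
$c_i(t)=c_i(0)e^{\lambda_it}$ with all $c_i(0)\ne0$ that stays in this
ball up to time $\max\{0,t_1,\dots,t_q\}$. The density
$\rho^f=X^f(c(0))_\#f$ is regular and has past limit $f$. Moreover,
\begin{equation}\label{eq:twincolumn}
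 b[K,\rho^f](t_j,r)=\int\kappa\bigl(r^df\,(A^f_j)^d\bigr)f\,d\sigma,
 \qquad A_j^f=e^{H^f(c(t_j))/d}\in\cP_1 .
\end{equation}

Put $G(f)=(A^f_1,\dots,A^f_q)$. Choose $f_1\in\mathcal F$ where
$DG|_{\mathcal E}$ has maximal rank $N$, and an $N$-dimensional subspace
$\mathcal E_1\subset\mathcal E$ on which $DG(f_1)$ is injective. These
properties persist under $L^1$-small changes. We may therefore assume that
$f_1-f_0$ and all elements of $\mathcal E_1$ vanish on a cap
$O'\subset O$. By the constant rank theorem, $G$ maps a neighborhood of
$f_1$ into an $N$-manifold. Identify that manifold locally with $\R^N$, so
that $G(f_1)=0$.

Apply Lemma~\ref{lem:ghost} in $N+1$ disjoint caps inside $O'$, to the
functions $A_j^{f_1}$ together with all $x_a+x_b$. This gives
$\chi_0,\dots,\chi_N\in\mathcal E$. Put
$\chi_\theta=\sum_i\theta_i\chi_i$. For small $\theta\in\R^{N+1}$, the
implicit function theorem gives a unique small
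$v(\theta)\in\mathcal E_1$ with
\[
 G(f_1+v(\theta)+\chi_\theta)+G(f_1+v(\theta)-\chi_\theta)=0 .
\]
By uniqueness $v$ is even, so
$\theta\mapsto G(f_1+v(\theta)+\chi_\theta)$ is odd. By the Borsuk--Ulam
theorem it vanishes at some small $\theta\ne0$. Thus
$f^\pm=f_1+v(\theta)\pm\chi_\theta$ both have the affine functions
$A_j^{f_1}$.

On the support of $\chi_i$, we have $f^\pm=\beta\pm\theta_i\chi_i$ for a
constant $\beta$. There the two integrands in \eqref{eq:twincolumn} differ
by $\chi_i$ times a continuous function of $A_j^{f_1}$. Outside these
supports they agree. Hence $\rho^\pm=\rho^{f^\pm}$ have the same curves at
every $t_j$.

If $\rho^+\circ R=\rho^-$, then the past limits satisfy $f^+\circ R=f^-$.
So $R$ preserves every determining level set. Then $g\circ R=g$ for all
$g\in\cP$, and $R=I$. This contradicts $f^+\ne f^-$.
\end{proof}

\section{Discussion, obstructions, and scope}\label{sec:scope}
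\paragraph{Balanced and symmetric obstructions.}
Some genericity is necessary. A balanced density is stationary, so its
plot contains only the static information. There are also moving examples.
Take $L=1$, write $x=(x',z)\in\R^d\times\R$, and suppose
$\rho(-x',z)=\rho(x',z)$. Then $J_t$ stays on the $z$-axis and depends only
on the initial law of $z$, and $h_t$ is a function of $z$. Rotating each
latitude sphere by its own rotation leaves the whole plot unchanged.
Reflections always preserve the plot, so $O(d+1)$ cannot be replaced by
$SO(d+1)$.

\paragraph{Other observations.}
The proof of Theorem~\ref{thm:main} uses the Betti curves only to obtain
the integrals $\int\rho_t^{1+s}d\sigma$. It therefore also shows that the
R\'enyi entropies of a regular solution on a short time interval determine
the kernel, and determine the solution up to $O(d+1)$.

\paragraph{Limitations.}
We prove no modulus of continuity, and the estimator is not claimed to be
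efficient. For nonpolynomial kernels, Corollary~\ref{cor:smooth} assumes
that the kernel is known and gives only Baire genericity. The densities in
Theorem~\ref{thm:finite} are discontinuous, and that theorem is proved only
for $L=1$. Diffusive and second-order swarms need a different argument,
because Lemma~\ref{lem:past} does not apply to them.

\appendix
\section{A witness for independent rates}\label{app:rates}
\begin{proof}[Proof of Lemma~\ref{lem:rates}]
We may use complex parameters, extending the inner product bilinearly. Say
that a matrix $A$ \emph{satisfies} $w$ if $\Res_w(A)=0$. A property holds
for \emph{very general} parameters if it holds outside countably many
proper algebraic subsets.

Regard harmonics as homogeneous polynomials. The cone $\zeta\cdot\zeta=0$
in $\mathbb C^{d+1}$ is irreducible because $d\ge2$. For $\zeta$ in this
cone we use the classical identity
\begin{equation}\label{eq:null}
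 \int g(x)(\zeta\cdot x)^N d\sigma=C_N\,g(\zeta),\qquad C_N>0,
\end{equation}
for homogeneous $g$ of degree $N$. The integral vanishes when $g$ has
lower degree. The vectors $v_l(\zeta)=(\zeta\cdot x)^l/C_l$ span $\cH_l$,
represent evaluation at $\zeta$, and satisfy
$\langle v_l(\zeta),v_l(\zeta')\rangle=(\zeta\cdot\zeta')^l/C_l$.

\emph{Step 1: Gram determinants.}
We claim that $G_l=((\zeta_a\cdot\zeta_b)^l)_{a,b\le j}$ is invertible for
general $\zeta_1,\dots,\zeta_j$ in the cone, whenever
$2\le j\le\dim\cH_l$. For $j=3$ its determinant is twice the product of
the three entries above the diagonal. The case $j=0$ is trivial. It
suffices to pass from $j$ to $j+2\le\dim\cH_l$.

The orthogonal complement of the first $j$ vectors is nondegenerate and has
dimension at least two. It is spanned by the projections $v$ of the
$v_l(\zeta)$. Suppose that
$\langle v,v'\rangle^2=\langle v,v\rangle\langle v',v'\rangle$ for all such
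projections. Some $v_0$ then has $\langle v_0,v_0\rangle=1$ after scaling,
and
$\langle v,v'\rangle=\pm\langle v_0,v\rangle\langle v_0,v'\rangle$. The
sign is constant by irreducibility. So the form has rank one, a
contradiction. This proves the claim. Fix general $\zeta_a$.

\emph{Step 2: two model matrices.}
Let $D=\operatorname{diag}(\theta_1,\dots,\theta_j)$ and put
\[
 T_j=DG_L\quad(2\le j\le\dim\cH_L),\qquad
 T'_j=DG_LDG_l\quad(l<L,\ 3\le j\le\dim\cH_l).
\]
We claim that, for very general $\theta$, the matrix $T_j$ satisfies only
constant vectors $w$, and $T'_j$ satisfies only $w=0$.

The eigenvalues of $T_2$ are nonzero and opposite. For $T'_3$, let $e$ and
$f$ be the sum and the product of the three numbers
$\theta_a\theta_b(\zeta_a\cdot\zeta_b)^{L+l}$, $a<b$. Direct expansion
gives the characteristic polynomial $z(z-e)^2-4f$. The pair $(e,f)$ fills a
dense subset of $\mathbb C^2$. So the eigenvalues fill a dense subset of
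the nondegenerate quadric $\sum z_a^2=2\sum_{a<b}z_az_b$, which is not
contained in a finite union of planes. This proves both base cases.

For the inductive step let $\theta_j\to0$. Then $j-1$ eigenvalues tend to
those of the preceding matrix. The last tends to zero, and is nonzero for
$\theta_j\ne0$ by Step 1. A vector $w$ satisfied identically must therefore,
after reordering, restrict to a relation for the preceding matrix. For
$T'_j$, its first $j-1$ entries then vanish. For $T_j$, they vanish after
subtracting a constant vector, which is allowed because $T_j$ has trace
zero. In both cases the last entry must vanish as well.

\emph{Step 3: the pivot blocks.}
Perform block Gaussian elimination on $B_{1+\eta}$ in the order
$\cH_L,\dots,\cH_1$. The pivot $S_l(\eta)$ on $\cH_l$ is rational in
$\eta$, and $S_l(0)=\omega_lI$. Fix $l$, put $j=\dim\cH_l$, and take
$\eta=\tau\sum_{a\le j}\theta_a(\zeta_a\cdot x)^{L+l}$.
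For $\psi\in\cH_l$ and $\psi'\in\cH_{l'}$, the function
$\nabla\psi\cdot\nabla\psi'$ equals $-ll'\psi\psi'$ plus a polynomial of
degree $l+l'-2$. By \eqref{eq:null}, the restriction of $B_\eta$ to
$\cH_l$ is therefore a nonzero constant times $\tau Y$, where
\[
 Y=\sum_a\theta_a\,v_L(\zeta_a)\,v_l(\zeta_a)^{\mathsf T}:\cH_l\to\cH_L .
\]
Consequently, with nonzero constants $C,C'$,
\[
 S_L=\omega_LI+C\tau Y\quad(l=L),\qquad
 S_l=\omega_lI+C'\tau^2\bigl(Y^{\mathsf T}Y+O(\tau)\bigr)\quad(l<L).
\]
Up to nonzero factors, $Y$ has the eigenvalues of $T_j$ in the first case,
and $Y^{\mathsf T}Y$ has those of $T'_j$ in the second. Let $w\ne0$. If
$\sum w_i\ne0$, then $S_l(0)$ does not satisfy $w$. If $\sum w_i=0$, then
$w$ is nonconstant, and by Step 2 the pivot does not satisfy $w$ for small
$\tau\ne0$. Hence, for very general
$\eta\in\cH_{L+1}\oplus\dots\oplus\cH_{2L}$, each $S_l(\eta)$ has
rationally independent eigenvalues.

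\emph{Step 4: separation of scales.}
Fix such an $\eta$ and take $a_l=\tau^{L-l}$. Substitute
$\lambda=\tau^{L-l}z$ in $\det(B_{1+\eta}-\lambda K^{-1})$. As $\tau\to0$,
its leading term is a nonzero multiple of $\det(S_l-zI)$ times a power of
$z$. So the eigenvalues of $KB_{1+\eta}$ form $L$ groups, and the $l$th
consists of the numbers $\tau^{L-l}(\lambda_i(S_l)+o(1))$. In each factor
of $\Res_w$, consider the largest $l$ whose group carries a nonzero
coefficient. By Step 3, that factor is $\tau^{L-l}$ times a quantity with
nonzero limit. Thus $\Res_w(KB_{1+\eta})\ne0$ for small $\tau>0$.
\end{proof}

\section{Sets with equal projections}\label{app:ghost}
\begin{proof}[Proof of Lemma~\ref{lem:ghost}]
Call a function \emph{invisible} if it is orthogonal to every $F(A_j)$. It
suffices to test smooth $F$. In stereographic coordinates $z\in\R^d$ the
$A_j$ are rational. A differential operator of order at most $N$ has
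$\binom{N+d}{d}$ coefficients. By the chain rule, it annihilates every
$F(A_j)$ if these coefficients satisfy $q(N+1)$ homogeneous linear
equations over $\R(z)$. Since $d\ge2$, there is a nonzero solution
$\mathcal L$ with polynomial coefficients for large $N$. The
$\sigma$-adjoint $\mathcal L^*$ maps $C_c^\infty$ to invisible functions.

Shrink $U$ so that the principal symbol of $\mathcal L$ is nonzero on $U$
at a fixed covector $e$. Let $g\in C_c^\infty(U)$. Applying $\mathcal L^*$
to an oscillating function, with amplitude $g$ divided by this symbol,
gives smooth invisible functions
\begin{equation}\label{eq:wave}
 g(z)\cos(\tau e\cdot z)+O(1/\tau)\qquad(\tau\to\infty)
\end{equation}
supported in the support of $g$.

Let $\mathcal G$ be the set of invisible $\chi\in C_c^\infty(U)$ with
$|\chi|<1$. Its weak closure in $L^2$ is compact and metrizable, and
consists of invisible functions. The norm is lower semicontinuous on this
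closure, so it has a point of continuity $\chi$. Every sequence in
$\mathcal G$ converging weakly to $\chi$ then converges strongly.

Take such a sequence $\chi_i$ and compactly supported smooth cutoffs
$0\le\alpha_i\uparrow1_U$. Put $g_i=\frac12\alpha_i(1-\chi_i^2)$, so that
$|\chi_i|+|g_i|<1$. Add to $\chi_i$ the function \eqref{eq:wave} with
$g=g_i$. If $\tau=\tau_i$ is large enough, the new sequence lies in
$\mathcal G$, converges weakly to $\chi$, and differs from $\chi_i$ by at
least $\frac12\|g_i\|_2$ in norm. Both sequences converge strongly, so
$\|g_i\|_2\to0$. Hence $|\chi|=1$ almost everywhere on $U$.
\end{proof}

\end{document}
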